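# CAdam Can Square the Click Rate: Calibration of Confidence-Based Optimization in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CAdam skips a coordinate's update whenever its momentum and its current gradient disagree in sign. Its click predictions have been evaluated by AUC, which depends only on the order of the scores. We ask which click probability it actually learns. For an item with its own logit and independent clicks at rate $p$, we prove that the prediction converges to a strictly increasing function of $p$, so the ranking is correct. The value can be far too small. With the default momentum, a rate of 1% is learned as less than 0.18%. For the AMSGrad and plain momentum variants, the worst momentum gives $(e+o(1))p^2\ln(1/p)$. We then show that squaring is the limit of the damage for these variants, and for CAdam with a long second-moment memory. For any network with an output bias and otherwise bounded logits, on any stream with mean click rate $p\le 1/7$, the mean prediction is asymptotically at least $p^2$. For a single logit, we find the exact envelope of the reliability diagram and show that the log loss is asymptotically at most twice that of the best constant prediction. These three worst-case bounds are sharp.

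## 1 Introduction

An advertising system uses predicted click probabilities both to order candidates and to estimate their value in an auction. The second use requires calibration: among impressions scored at 1%, about 1% should be clicked [11].

Wang et al. [1] introduced CAdam to protect such systems from distribution shift and label noise. They also studied its AMSGrad variant, CAmsGrad, and its plain momentum variant, CSGDM. Their recommendation experiments report AUC and GAUC, and their convergence theorem assumes exact gradients.

This leaves two concerns. First, a rare genuine click looks exactly like the isolated noisy label that the mask is designed to suppress. Second, the mask depends on the order of the labels, so a shifting stream may be distorted differently from a stationary one. Earlier examples show that alignment gates can be biased [3, 4]. They do not determine the learned probability or its worst possible error.

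Both effects turn out to obey a **square law**. Our contributions are as follows.

1. For independent clicks, we prove almost sure convergence and preservation of ranking for all $\beta_1,\beta_2,\epsilon$. For CAmsGrad and CSGDM, we find the largest shrinkage of a rare click rate, including its leading constant.
2. For general networks, batch sizes and streams, we prove a sharp inequality between the mean prediction and the mean click rate.
3. For a single logit on an arbitrary stream, we obtain the exact calibration envelope and a log-loss competitive ratio of 2. No smaller ratio holds for all momentum parameters.

## 2 Details of the Setting

**Notations**

- $\sigma$ is the logistic function, and $\ell(q,y)=-y\ln q-(1-y)\ln(1-q)$.
- $y_t\in[0,1]$ and $q_t\in(0,1)$ are the mean label and mean prediction in batch $t$.
- $\theta_t$ is the output bias, which is added to every logit.
- $r_t=y_t-q_t$ is the negative gradient of the mean batch loss with respect to this bias.
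- $\beta=\beta_1$ and $\beta_2$ lie in $(0,1)$, $\delta=1-\beta$, and $\alpha,\epsilon>0$.
- $M_t=\beta M_{t-1}+\delta r_t$, with $M_0=0$, is the negative momentum.
- $\hat v_t=(1-\beta_2)\sum_{k<t}\beta_2^kr_{t-k}^2/(1-\beta_2^t)$ is the corrected second moment.
- $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

We use the learning rate $\alpha/\sqrt t$, so that fluctuations vanish. The update is

$$
\theta_t=\theta_{t-1}+\eta_tw_t,\qquad w_t=M_t\,\mathbb I(M_tr_t>0),\qquad \eta_t=\frac{\alpha}{\sqrt t\,(1-\beta^t)D_t}. \tag{1}
$$

Here $D_t=\sqrt{\hat v_t}+\epsilon$ for CAdam, $D_t=\max_{s\le t}\sqrt{\hat v_s}+\epsilon$ for CAmsGrad, and $D_t=1$ for CSGDM.

The **item model** is the case $q_t=\sigma(\theta_{t-1})$. It describes one entry of a table of logits with sparse updates, with $t$ counting that item's own steps.

**Comparison with Adam** The momentum recursion can be written as

$$
r_t=M_t+\frac\beta\delta(M_t-M_{t-1}). \tag{2}
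$$

Without the mask, each residual is applied in installments $\delta,\delta\beta,\delta\beta^2,\dots$ that sum to one. With the mask, an isolated click receives only the first installment. When clicks overlap in memory, $M_t$ is close to $p-q$, but the logit can rise only on a fraction $p$ of the steps. Balancing this against downward moves of size $q$ suggests $q\approx p^2$.

## 3 Stationary Click Streams

### 3.1 Limit and Ranking

**Theorem 3.1.** In the item model, let the labels be independent Bernoulli$(p)$, with $0<p<1$. For each of the three optimizers, $q_t$ converges almost surely to a deterministic limit independent of $\alpha$ and $\theta_0$. CSGDM and CAmsGrad have the same limit $\psi_\beta(p)$. Write $\psi_{\beta,\beta_2,\epsilon}(p)$ for the limit of CAdam.

(a) Both functions are strictly increasing in $p$ and satisfy $\psi(1-p)=1-\psi(p)$.

(b) If $p\le1/2$, then $\psi_{\beta,\beta_2,\epsilon}(p)\le\psi_\beta(p)\le p$.

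(c) $\psi_{\beta,\beta_2,\epsilon}(p)\to\psi_\beta(p)$ as $\beta_2\to1$.

The limiting scores therefore have the same AUC as the true probabilities. For CAdam, part (a) needs more than a monotone coupling, because an additional past click enlarges both the momentum and the denominator.

### 3.2 Rare Clicks and Label Noise

**Theorem 3.2.** For every integer $N\ge1$,

$$
p(\delta+\beta p)\le\psi_\beta(p)\le p\left[\frac{\delta+\beta p}{(1-p)^N}+\beta^N\right]. \tag{3}
$$

In particular, $\psi_\beta(p)/p\to1-\beta$ as $p\to0$ with $\beta$ fixed. Moreover,

$$
\inf_{0<\beta<1}\psi_\beta(p)=(e+o(1))\,p^2\ln(1/p)\qquad(p\to0), \tag{4}
$$

and $1-\beta=p\ln(1/p)$ attains this asymptotic value.

For $\beta=0.9$, $p=0.01$ and $N=40$, (3) gives $0.00109\le\psi_\beta(p)\le0.00178$. The upper bound also holds for CAdam, for every $\beta_2$ and $\epsilon$. The mask thus removes more than 82% of a 1% false-positive rate on an item that nobody wants. It removes the same share of a genuine 1% click rate.

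### 3.3 Effect of the Batch Size

**Proposition 3.3.** Run CSGDM or CAmsGrad in the item model on independent batches of $B$ independent Bernoulli$(p)$ labels. For every $N\ge1$, almost surely,

$$
\limsup_t q_t\le p\left[\frac{\delta+\beta Bp}{(1-p)^{BN}}+\beta^N\right].
$$

On the other hand, for every $\kappa>0$ and all sufficiently large $B$, almost surely $|q_t-p|\le\kappa$ eventually.

Shrinkage persists while clicks are rare per batch, and it disappears for large batches. Unequal exposure can therefore reverse a ranking. At $\beta=0.9$, a 1% item seen one impression at a time ends up below a 0.2% item seen in sufficiently large batches.

## 4 Worst-Case Analysis

We now drop all statistical assumptions on the stream. Fix a horizon $T\ge2$.

**Assumption 4.1.** With $1/\eta_0:=0$, there is a constant $C_0$ such that

$$
\eta_t\le \frac{C_0}{\sqrt t}\quad(t\le T),\qquad \sum_{t=1}^T\left(\frac1{\eta_t}-\frac1{\eta_{t-1}}\right)_+\le C_0\sqrt T.
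$$

**Assumption 4.2.** Every logit at step $t$ equals $\theta_{t-1}$ plus an offset in $[-K,K]$.

Assumption 4.1 holds, with $C_0$ independent of $T$ and of the stream, for CSGDM, for CAmsGrad, and for CAdam with $\beta_2\ge1-1/T$ (Appendix C.1). The last condition is a standard tuning in the analysis of Adam [12]. Assumption 4.2 allows any architecture and any training rule for the other parameters. The item model has $K=0$.

Below, $C$ depends only on $C_0,K,\beta,\theta_0$. Let $\bar p$ and $\bar q$ be the averages of $y_t$ and $q_t$ over $t\le T$.

**Theorem 4.3 (General networks).** Under Assumptions 4.1 and 4.2, if $\bar q\le1/7$, then

$$
\bar p\le\sqrt{\bar q(1-\bar q)}+CT^{-1/4}\sqrt{\ln T}.
$$

The same statement holds with $\bar p$ and $\bar q$ exchanged. In particular, if $\bar p\le1/7$, then

$$
\bar p^{\,2}-o(1)\le\bar q\le\sqrt{\bar p}+o(1).
$$

**Theorem 4.4 (Item model).** Under Assumption 4.1, the following hold on every stream.

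(a) Let $h(q)=(q+\sqrt q)/2$. For every nonnegative Lipschitz function $\phi$ with compact support in $(0,1)$,

$$
\sum_{t\le T}\phi(q_t)\bigl(y_t-h(q_t)\bigr)\le C_\phi\sqrt T,
$$

where $C_\phi$ may also depend on $\phi$. The same holds with $(q_t,y_t)$ replaced by $(1-q_t,1-y_t)$.

(b) For every interval $I\subseteq\{1,\dots,T\}$ and every $u\in(0,1)$,

$$
\sum_{t\in I}\ell(q_t,y_t)\le2\sum_{t\in I}\ell(u,y_t)+CT^{3/4}\ln T.
$$

Part (a) says that the long-run click frequency at prediction level $q$ lies between $1-h(1-q)$ and $h(q)$. Because (b) holds on every interval, it also covers a comparator that changes at each distribution shift, at the cost of one remainder term per segment.

**Theorem 4.5 (Sharpness).** For CSGDM and CAmsGrad, and every $\kappa>0$, the following hold.

(a) For each $s\in(0,1/7)$, some $\beta$, stream and bounded offsets make $(\bar q,\bar p)$ converge to a point within $\kappa$ of $(s,\sqrt{s(1-s)})$.

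(b) For each $q\in(0,1)$, some $\beta$ and some periodic stream with mean label within $\kappa$ of $h(q)$ make the item model satisfy $|q_t-q|\le\kappa$ eventually.

(c) For some $\beta$ and some independent stream, the limiting ratio of the item model's loss to that of the best constant prediction is almost surely at least $2-\kappa$.

For these two optimizers and small $p$, the smallest possible long-run prediction is as follows. In the middle row, the prediction is required to settle at one level.

| Setting | Infimum over $\beta$ and admissible streams |
|---|---|
| General network, arbitrary stream | $(1+o(1))\,p^2$ |
| Item model, arbitrary stream | $(4+o(1))\,p^2$ |
| Item model, independent single labels | $(e+o(1))\,p^2\ln(1/p)$ |

The extremal streams in the first two rows alternate between a phase with clicks and a phase without them. Distribution shift is what removes the logarithm.

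## 5 Related Work

**Alignment Masks** CAdam is due to Wang et al. [1]. Liang et al. [2] concurrently proposed the same mask with an additional rescaling, and gave a deterministic analysis. Closest to our work, Chang and Yuan [3] give a divergence example for cautious Adam built from rare gradient pulses. The observation that such pulses defeat the mask is theirs. AlSuwaidi et al. [4] show that a related gate is biased for a frozen two-point oracle. Our results identify the limit of the running algorithm in click prediction and give matching upper and lower bounds on its distortion.

**Bias of Adam** Reddi et al. [6] showed that the second-moment estimate alone can mislead Adam. Dereich et al. [7] study this through an averaged vector field, whose masked analogue we use. Kar [5] computes the rare-token fixed point of RMSProp for periodic arrivals, without momentum, and shows that AMSGrad is unbiased in that model. The distortion studied here survives the AMSGrad correction.

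**Calibration in Online Learning** Under mild conditions, gradient descent drives the average gradient to zero on arbitrary sequences [8], and so do unmasked momentum methods [9]. For an output bias, this means $\bar q-\bar p\to0$. Theorem 4.3 determines what remains of that guarantee under masking. Testing calibration against Lipschitz functions follows Kakade and Foster [10], and Lemma B.1 is a scalar form of the averaging method [13].

## 6 Conclusion

The confidence mask can preserve a ranking exactly while reducing a click probability to roughly its square. Under Assumption 4.1 it can reduce it no further, and for a single logit it at most doubles the log loss. Evaluations of masked optimizers for click prediction should therefore report calibration alongside AUC, particularly for items with few clicks per batch.

## References

[1] S. Wang et al. CAdam: Confidence-based optimization for online learning. arXiv:2411.19647.

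[2] K. Liang, L. Chen, B. Liu, Q. Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.

[3] D. Chang, G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. arXiv:2606.17526.

[4] O. AlSuwaidi, M. AlHajri, Y. Abdulrahman. AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043.

[5] S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.

[6] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[7] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675.

[8] A. Angelopoulos, M. Jordan, R. Tibshirani. Gradient equilibrium in online learning. arXiv:2501.08330.

[9] J. V. Romano, M. Zaffran, R. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286.

[10] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.

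[11] H. B. McMahan et al. Ad click prediction: A view from the trenches. KDD, 2013.

[12] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[13] H. Kushner, D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[15] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[16] M. Chao, W. Strawderman. Negative moments of positive random variables. *JASA*, 1972.

## A Limitation

Sharpness is over all $\beta$. We do not determine the worst stream for each fixed $\beta$. Section 4 and the lower bounds of Theorem 3.2 do not cover CAdam with fixed $\beta_2$, where Adam's own bias is also present. Among our bounds, only Theorem 4.3 covers shared features. The remainder terms are not optimized, and their constants can be very large when $\delta$ or $\epsilon$ is small. We report no experiments and make no claim about the size of the effect in a production system.

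## B Proofs for Stationary Streams

We use two standard facts about bounded functions of independent variables.

- **McDiarmid [14].** If changing variable $i$ changes $X$ by at most $c_i$, then $\Pr(|X-\mathbb EX|\ge a)\le2\exp(-2a^2/\sum_ic_i^2)$.
- **Harris [15].** If $X$ is coordinatewise nondecreasing and $X'$ is coordinatewise nonincreasing, then $\mathbb E[XX']\le\mathbb EX\,\mathbb EX'$.

Our functions are uniform limits of functions of finitely many labels, so both facts apply.

### B.1 Averaging

Extend an independent or periodic stream to all integer times. For $z\in(0,1)$, put

$$
Y_t=\delta\sum_{k\ge0}\beta^ky_{t-k},\qquad V_t(z)=(1-\beta_2)\sum_{k\ge0}\beta_2^k(y_{t-k}-z)^2,
$$

$$
W_t(z)=(Y_t-z)_+\mathbb I(y_t>z)-(z-Y_t)_+\mathbb I(y_t<z).
$$

For CSGDM and CAmsGrad, set $U_t=W_t$ and $a_t=\eta_t$. For CAdam, which we consider here only with binary labels, set $U_t=W_t/(\sqrt{V_t}+\epsilon)$ and $a_t=\alpha/\sqrt t$. In all cases $a_t$ is nonincreasing and of exact order $t^{-1/2}$.

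Since $\theta_t-\theta_{t-1}\to0$, we have $M_t-(Y_t-q_t)\to0$ and $\hat v_t-V_t(q_t)\to0$. Given the sign of $r_t$, the update $w_t$ is 1-Lipschitz in $M_t$. Hence

$$
\theta_t-\theta_{t-1}=a_t\bigl(U_t(q_t)+o(1)\bigr). \tag{5}
$$

The function $U_t$ is nonincreasing in $z$. This is immediate for $W_t$. For CAdam, write $V=z^2+(1-2z)Z$, where $Z=(1-\beta_2)\sum_k\beta_2^ky_{t-k}\in[0,1]$. Then

$$
\frac{d}{dz}\,\frac{z-Y}{\sqrt V+\epsilon}
=\frac{Z(1-z)(1-Y)+zY(1-Z)+\epsilon\sqrt V}{\sqrt V(\sqrt V+\epsilon)^2}>0. \tag{6}
$$

Let $F(z)$ be the expectation of $U_0(z)$, or its average over one period.

**Lemma B.1.** Almost surely, $F(z)<0$ implies $\limsup q_t\le z$, and $F(z)>0$ implies $\liminf q_t\ge z$.

*Proof.* We first show that for every $\kappa>0$ there is an almost surely finite $C'$ with

$$
\Bigl|\sum_{s<j\le t}(U_j(z)-F(z))\Bigr|\le\kappa(t-s)+C'\ln t\qquad(1\le s<t). \tag{7}
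$$

This is clear for periodic streams. For independent streams, changing $y_i$ changes $U_j(z)$ by $O(\max(\beta,\beta_2)^{j-i})$ for $j\ge i$. In the CAdam case this uses $V_j(z)\ge\min(z,1-z)^2$. The sum in (7) therefore has $\sum_i c_i^2=O(t-s)$. For a large constant $C'$, McDiarmid's inequality bounds the failure probability by $2t^{-3}$. Borel–Cantelli gives (7) after enlarging $C'$.

Now suppose $F(z)=-4\kappa<0$. If $s$ is large and $q_j\ge z$ for $s<j\le t$, then (5), monotonicity and summation by parts give

$$
\theta_t-\theta_s\le-2\kappa\sum_{s<j\le t}a_j+C'\Bigl(a_{s+1}\ln(s+1)+\sum_{j>s+1}\frac{a_j}{j-1}\Bigr).
$$

The last term tends to zero as $s\to\infty$, and $\sum a_j=\infty$. So $q_t$ falls below $z$ infinitely often, and the heights of its excursions above $z$ tend to zero. The other case is symmetric. ∎

### B.2 Proof of Theorem 3.1

**Convergence.** For Bernoulli labels, $F$ is continuous, positive near 0 and negative near 1. It is strictly decreasing, because $U_0$ decreases strictly on $(0,Y_0)$ when $y_0=1$, and $\Pr(y_0=1,\,Y_0>z)>0$ for every $z<1$. Lemma B.1 gives convergence to its unique zero. Exchanging the two labels gives $F(z,p)=-F(1-z,1-p)$, and hence the symmetry in (a).

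**Ranking.** We need a weighted version of a negative-moment bound for the binomial distribution [16].

**Lemma B.2.** Let $\xi_k$ be independent Bernoulli$(\tau)$ with $\tau>0$. Let $c>0$, $0\le b_k\le c$ and $A=\sum b_k<\infty$. Then

$$
\mathbb E\frac1{c+\sum b_k\xi_k}\le\frac1{\tau(c+A)}.
$$

*Proof.* Jensen's inequality gives $\mathbb Ee^{-sb_k\xi_k}\le(1-\tau+\tau e^{-sc})^{b_k/c}$. The expectation is therefore at most

$$
\int_0^\infty e^{-sc}(1-\tau+\tau e^{-sc})^{A/c}\,ds=\frac{1-(1-\tau)^{1+A/c}}{\tau(c+A)}.\qquad∎
$$

To prove (a), it suffices to show that $F(z,p)$ increases strictly in $p$. By symmetry, assume $z\le1/2$. Then $Y_0$ and $V_0$ are nondecreasing in every label.

The downward part $\mathbb E(U_0)_-$ equals $1-p$ times a positive nonincreasing function of $p$, so it decreases strictly. For $U=W$, the upward part $\mathbb E(U_0)_+$ is clearly nondecreasing.

For CAdam, pass from rate $p$ to rate $\tau p$ by keeping each click independently with probability $\tau$. Mark the thinned quantities with primes. Condition on the original labels, with $y_0=1$, and on the survival of $y_0$. Then $Y_0'\le Y_0$. Lemma B.2 applies to $V_0'$ with

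$$
c=z^2+(1-2z)(1-\beta_2),\qquad b_k=(1-2z)(1-\beta_2)\beta_2^ky_{-k}\quad(k\ge1).
$$

The function $x\mapsto1/(x^{-1/2}+\epsilon)$ is increasing and concave, so

$$
\mathbb E\frac1{\sqrt{V_0'}+\epsilon}\le\frac1{\sqrt{\tau V_0}+\epsilon}\le\frac{\tau^{-1/2}}{\sqrt{V_0}+\epsilon}.
$$

An upward move requires $y_0$ to survive, which has probability $\tau$. Thus $\mathbb E(U_0')_+\le\sqrt\tau\,\mathbb E(U_0)_+$. This proves (a).

**Direction of the bias.** For binary labels, $2W_0(z)=Y_0-z+(2y_0-1)|Y_0-z|$. Put $S=\delta\sum_{k\ge1}\beta^k(y_{-k}-p)$ and $d=\delta p(1-p)$. Conditioning on $y_0$ gives

$$
2\,\mathbb EW_0(p)=\mathbb E|d+pS|-\mathbb E|d-(1-p)S|.
$$

The variable $p(y-p)$ takes the values $-p^2$ and $p(1-p)$. The variable $-(1-p)(y-p)$ takes the values $-(1-p)^2$ and $p(1-p)$. Both have mean zero. For $p\le1/2$, the first lies between the two values of the second, so no convex function has a larger expectation under the first. Replacing the independent summands one at a time gives $\mathbb EW_0(p)\le0$. Hence $\psi_\beta(p)\le p$.

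At $z=\psi_\beta(p)\le1/2$, the variable $W_0$ is nondecreasing in the labels and $1/(\sqrt{V_0}+\epsilon)$ is nonincreasing. By Harris's inequality, CAdam's drift at $z$ is at most zero. This proves (b).

Finally, as $\beta_2\to1$, $V_0(z)$ tends in probability to a constant. CAdam's drift then converges pointwise to a positive multiple of $\mathbb EW_0(z)$. Both drifts decrease strictly, so their zeros converge. This proves (c). ∎

### B.3 Proofs of Theorem 3.2 and Proposition 3.3

**Finite bounds.** With batch size $B$,

$$
\mathbb E(W_0)_+\le\mathbb E[Y_0\mathbb I(y_0>0)]\le p(\delta+\beta Bp).
$$

The last $N$ batches contain no click with probability $(1-p)^{BN}$. Given this event, $Y_0$ has mean $\beta^Np$. Therefore

$$
\mathbb E(W_0)_-\ge(1-p)^{BN}(z-\beta^Np).
$$

Lemma B.1 gives the upper bound in Proposition 3.3, and $B=1$ gives the one in (3).

As $B\to\infty$, both $y_0$ and $Y_0$ tend to $p$ in probability. Thus $F(z)\to p-z$ for $z\ne p$, and Lemma B.1 completes the proposition.

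For $B=1$, we have $W_0(z)\ge y_0Y_0-z$ and $\mathbb E[y_0Y_0]=p(\delta+\beta p)$. This gives the lower bound in (3). Letting $p\to0$ and then $N\to\infty$ gives the limit for fixed $\beta$.

**Upper bound in (4).** Put $L=\ln(1/p)$, $\delta=pL$ and $N=\lceil1/p\rceil$. Then $\beta^N\le p$ and $(1-p)^{-N}\to e$. So (3) gives $\psi_\beta(p)\le(e+o(1))p^2L$.

**Lower bound in (4).** Let $q=\psi_\beta(p)$. We may assume $q\le3p^2L$. The equation $F(q)=0$ implies

$$
q\Pr(Y_0<q)\ge p(\delta+\beta p-q)\ge(1-o(1))\,p\max(\delta,p). \tag{8}
$$

There are three cases, with all error terms uniform in $\beta$.

- If $\delta\ge epL$, the claim follows directly from (8).
- If $\delta\le p/L^2$, then $\operatorname{Var}Y_0\le p\delta$, and Chebyshev's inequality gives $\Pr(Y_0<q)\le(1+o(1))/L^2$. By (8), $q\ge(1-o(1))p^2L^2$, a contradiction for small $p$.
- Otherwise, $\ln(\delta/q)\ge(1-o(1))L$ and $\ln(1/\beta)=(1+o(1))\delta$. The event $Y_0<q$ excludes a click at every lag $k$ with $\delta\beta^k\ge q$. Its probability is therefore at most $e^{-s}$, where $s=(1-o(1))pL/\delta$. Using $e^s\ge es$ in (8) gives $q\ge(e-o(1))p^2L$. ∎

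## C Proofs for Arbitrary Streams

### C.1 Preliminary Bounds

We first verify Assumption 4.1. The bound on $\eta_t$ follows from $\min(1,\epsilon)\le D_t\le1+\epsilon$. For CSGDM and CAmsGrad, $1/\eta_t$ is increasing, so the sum telescopes. For CAdam with $\beta_2\ge1-1/T$, we have $D_t\ge(1-\gamma_t)D_{t-1}$, where

$$
\gamma_t=\frac{1-\beta_2}{1-\beta_2^t}\le\frac1t+1-\beta_2\le\frac2t.
$$

The total decrease of $1/\eta_t$ is thus $O(\sqrt T)$. Its total increase equals this decrease plus $1/\eta_T$.

Summation by parts now shows that, for any numbers $\Phi_t$ lying in a range of length $\Lambda$ and any interval $I\subseteq\{1,\dots,T\}$,

$$
\sum_{t\in I}\frac{\Phi_t-\Phi_{t-1}}{\eta_t}\le C_0\Lambda\sqrt T. \tag{9}
$$

Put $Q_t=\delta\sum_{k<t}\beta^kq_{t-k}$, so that $(M_t)_-\le Q_t$.

**Lemma C.1.** For $1\le t\le T$,

$$
(M_t)_-\le Ce^{\theta_{t-1}},\qquad (M_t)_+\le Ce^{-\theta_{t-1}},\qquad e^{|\theta_t|}\le C\sqrt t.
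$$

In the item model, also $|Q_t-q_t|\le C/\sqrt t$.

*Proof.* Since $|w_t|\le1$, any $k$ consecutive steps move $\theta$ by at most $2C_0\sqrt k$. Also $q_s\le e^{K+\theta_{s-1}}$. Hence

$$
Q_t\le e^{K+\theta_{t-1}}\,\delta\sum_k\beta^ke^{2C_0\sqrt k}\le Ce^{\theta_{t-1}}.
$$

It follows that

$$
e^{-\theta_t}\le e^{-\theta_{t-1}}\bigl(1+e^{C_0}\eta_t(M_t)_-\bigr)\le e^{-\theta_{t-1}}+C\eta_t.
$$

Sum over $t$, and exchange the two labels for the opposite bounds. In the item model,

$$
|q_{t-k}-q_t|\le \frac{C_0k}{\sqrt{t-k}}\le \frac{C_0k\sqrt{k+1}}{\sqrt t}.
$$

Averaging with the weights $\delta\beta^k$, whose total is $1-\beta^t$, gives the last claim. ∎

The next inequality is the source of the square law.

**Lemma C.2.** Let $G_t=\frac{\beta}{2\delta}(M_t)_+^2$. If $b>0$ and $r_t\le b$, then

$$
w_t\ge\frac{(M_t)_+^2}{b}-(M_t)_-+\frac{G_t-G_{t-1}}b.
$$

*Proof.* If $M_t>0$, then $w_t=M_t\mathbb I(r_t>0)\ge M_tr_t/b$. Otherwise $w_t\ge M_t$. Thus $w_t\ge(M_t)_+r_t/b-(M_t)_-$. Substitute (2), and use convexity of $x_+^2/2$ in the form

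$$
(M_t)_+(M_t-M_{t-1})\ge\tfrac12\bigl((M_t)_+^2-(M_{t-1})_+^2\bigr).\qquad∎
$$

### C.2 Proof of Theorem 4.3

Let $A_\pm$ be the time averages of $(M_t)_\pm$. By (9) with $\Phi_t=\theta_t$ and Lemma C.1, the average of $w_t$ is at most $E=C\ln T/\sqrt T$. Lemma C.2 with $b=1$ gives

$$
\frac1T\sum_{t\le T}(M_t)_+^2\le A_-+E.
$$

Since $|M_t|\le1$, the fraction of steps with $M_t>0$ is at most $1-A_-$. Cauchy–Schwarz yields $A_+^2\le(1-A_-)(A_-+E)$. Summing (2), we obtain

$$
\bar p-\bar q\le\sqrt{A_-(1-A_-)}-A_-+\sqrt E+\frac{\beta}{\delta T}.
$$

We have $A_-\le T^{-1}\sum_t Q_t\le\bar q$, and $\sqrt{x(1-x)}-x$ is increasing on $[0,1/7]$. This proves the first claim.

For the exchanged claim, apply the same argument to $-r_t,-M_t,-w_t$, using $(M_t)_+\le\delta\sum_{k<t}\beta^ky_{t-k}$. The final display follows, its lower bound being trivial when $\bar q>1/7$. ∎

### C.3 Proof of Theorem 4.4

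Write $q=\sigma(\theta)$, $x=\sqrt q$ and $\lambda=2x/(1+x)$. Then $\lambda h(q)=q$, and $\lambda$ is bounded and Lipschitz in $\theta$. Let $\lambda_t$ be its value at $q_t$. By Lemma C.1, all iterates lie in an interval $J=\{\theta:e^{|\theta|}\le C\sqrt T\}$.

**Lemma C.3.** Let $f:J\to[0,\Lambda]$ be $\Lambda$-Lipschitz, with $\int_Jf\le\Lambda$. For every interval $I\subseteq\{1,\dots,T\}$,

$$
\sum_{t\in I}f(\theta_{t-1})(\lambda_ty_t-q_t)\le C\Lambda\sqrt T.
$$

*Proof.* If $\zeta\ge0$ and $M\ge-q-\zeta$, then

$$
\frac{M_+^2}{1-q}-M_-\ge\lambda M-(1-\lambda)q-\zeta. \tag{10}
$$

For $M<0$, this follows from $0\le\lambda\le1$. For $M\ge0$, complete the square and use $(1-q)\lambda^2/4=(1-\lambda)q$. By Lemma C.1, (10) applies to $(M_t,q_t)$ with $\zeta=C/\sqrt t$.

Put $\Gamma_t=G_t(1+e^{\theta_t})$. Lemma C.1 shows that $\Gamma_t$ is bounded and that

$$
\frac{G_t-G_{t-1}}{1-q_t}=\Gamma_t-\Gamma_{t-1}+G_t(e^{\theta_{t-1}}-e^{\theta_t})\ge\Gamma_t-\Gamma_{t-1}-C\eta_t.
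$$

Combining Lemma C.2 for $b=1-q_t$ with (10) and (2) gives

$$
\lambda_ty_t-q_t\le w_t-(\Gamma_t-\Gamma_{t-1})+\frac\beta\delta\lambda_t(M_t-M_{t-1})+\frac C{\sqrt t}.
$$

Multiply by $f(\theta_{t-1})$ and sum over $I$. If $\Phi'=f$, then

$$
f(\theta_{t-1})w_t\le\frac{\Phi(\theta_t)-\Phi(\theta_{t-1})}{\eta_t}+\frac{\Lambda\eta_t}2,
$$

so (9) controls the first term. In the next two terms, $\Gamma_t$ and $M_t$ are bounded. Their coefficients have size $O(\Lambda)$ and total variation $O(\Lambda\sum_t\eta_t)$, so summation by parts bounds both terms by $C\Lambda\sqrt T$. The last term obeys the same bound. ∎

Part (a) follows by taking $f=\phi(q)/\lambda$, and then exchanging the labels.

For (b), take

$$
f=\frac{2(\ln(u/x))_+}{\lambda-q}=\frac{2(1+x)(\ln(u/x))_+}{x(1-x)(2+x)}.
$$

This function vanishes for $q\ge u^2$. We claim that, for $q\le u$,

$$
\ell(q,y)-2\ell(u,y)\le f\cdot(\lambda y-q). \tag{11}
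$$

Both sides are affine in $y$, so it suffices to check the endpoints. At $y=1$, (11) reads $2\ln(u/x)\le2(\ln(u/x))_+$. At $y=0$ with $x\ge u$, it follows from $q\le u$. At $y=0$ with $x<u$,

$$
fq\le\frac{2x\ln(u/x)}{1-x}\le\frac{2(u-x)}{1-x}\le2\ln\frac{1-x}{1-u}.
$$

Adding $\ell(q,0)\le-2\ln(1-x)$ proves (11).

It remains to bound $\Lambda$. We have $dx/d\theta=x(1-x^2)/2$, so $x$, $1-x$, $1+x$ and $2+x$ all have bounded logarithmic derivatives in $\theta$. Also $\ln(1/x)/(1-x)\le1+\ln(1/x)$. Hence, uniformly in $u$ and almost everywhere,

$$
f+|f'|\le \frac{C(1+\ln(1/x))}{x}\le C(1+\theta_-)(1+e^{-\theta/2}).
$$

Lemma C.3 therefore applies with $\Lambda=CT^{1/4}\ln T$. Together with (11), it bounds the sum of $\ell(q_t,y_t)-2\ell(u,y_t)$ over the steps of $I$ with $q_t<u$ by $CT^{3/4}\ln T$. Exchanging the labels handles $q_t>u$. Steps with $q_t=u$ contribute at most zero. ∎

### C.4 Proof of Theorem 4.5

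Parts (a) and (b) use periods of length $n$, divided into a day and a night. All night labels are zero. During the day, step $j$ has label 1 when $\lfloor j\pi\rfloor-\lfloor(j-1)\pi\rfloor=1$, where $\pi\in(0,1)$ is a chosen frequency.

Within either phase, sums of centered labels over intervals are bounded by one. Summation by parts shows that, $j$ steps into a phase, $Y_t$ is within $\delta+\beta^j$ of that phase's mean. We take $n\to\infty$ first and then $\beta\to1$.

**(a)** Let the night occupy a fraction $s$ of the period, and put $\pi=\sqrt{s/(1-s)}$. The remaining day labels are zero. Prescribe the prediction $\gamma\in(0,\pi)$ by day and $z\in(0,1)$ by night.

The mean of $w_t$ along the periodic momentum orbit is continuous in $z$. It converges uniformly in $z$ to

$$
(1-s)\pi(\pi-\gamma)-sz,
$$

which changes sign at $z=1-\gamma/\pi$. For suitable $\beta$ and $n$, some nearby $z$ therefore makes the mean exactly zero.

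The actual momentum approaches the periodic orbit geometrically, so $w_t$ has bounded partial sums. Since $\eta_t$ decreases to zero, Dirichlet's test shows that $\theta_t$ converges. The offsets $\sigma^{-1}(q_t)-\theta_{t-1}$ are thus bounded, and they realize the prescribed predictions. As $\gamma\to0$, the limiting pair $(\bar q,\bar p)$ approaches $(s,\sqrt{s(1-s)})$.

**(b)** Put $x=\sqrt q$. Take the night fraction $\nu=(1-x)/2$ and the frequency $\pi=x/(1+x)$. Give the remaining day batches a rational mean label $a\in[0,q)$. The day mean is $\rho=(x+a)/(1+x)$. For $a<z<\rho$,

$$
F(z)\longrightarrow(1-\nu)\pi(\rho-z)-\nu z=\frac{x\rho-z}{2}.
$$

The zero $x\rho=(q+ax)/(1+x)$ lies in $(a,\rho)$. By Lemma B.1, suitable $\beta$ and $n$ eventually keep $q_t$ within any prescribed distance of this zero. The mean label approaches $(1-\nu)\rho=(x+a)/2$. As $a\uparrow q$, these two values tend to $q$ and $h(q)$.

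**(c)** Use independent Bernoulli$(p)$ labels and $\delta=p\ln(1/p)$. By Theorems 3.1 and 3.2, the average loss converges almost surely to

$$
\ell(\psi_\beta(p),p)\ge p\ln\frac1{\psi_\beta(p)}=(2-o(1))\,p\ln(1/p).
$$

The best constant prediction has limiting loss $\ell(p,p)=(1+o(1))\,p\ln(1/p)$. Taking $p$ small completes the proof. ∎
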